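\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\pa}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\G}{\Gamma}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

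\begin{document}

\title[Master equations with invariant regions]{Mean Field Games Master Equations with Invariant Regions and $L^q$ Displacement Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mean field games master equations with additive, possibly degenerate, idiosyncratic and common noises. The data are sufficiently regular, and the Hamiltonian satisfies a convexity condition in the momentum but need not be separable. We prove global classical well-posedness whenever the second derivatives of the terminal cost lie in a weak-$*$ closed convex set of operators which is stable under conditioning, invariant under a Riccati ordinary differential equation, and accretive up to a constant in some $L^q$, $1\le q\le\infty$. Displacement monotonicity corresponds to one such set, with $q=2$. The other exponents give new, pairwise incomparable monotonicity conditions on the terminal cost, and for each of them we give classes of Hamiltonians, including non-separable ones, which propagate it. For Lipschitz data and non-degenerate idiosyncratic noise, we also obtain a condition of Lasry--Lions type in some state variables and of displacement type in the others.
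\end{abstract}
\maketitle

\section{Introduction}

Fix a horizon $T>0$ and intensities $\sigma,\beta\ge0$ of the idiosyncratic and the common noise. Let $\cP_2$ be the set of probability measures on $\R^d$ with finite second moment. Given a Hamiltonian $H:\R^d\times\cP_2\times\R^d\to\R$ and a terminal cost $G:\R^d\times\cP_2\to\R$, we look for $V(t,x,\mu)$ such that
\begin{equation}\label{master}
\left\{\begin{aligned}
&-\pa_tV-\cA V+H(x,\mu,\pa_xV)
+\int\pa_\mu V(t,x,\mu,y)\cdot\pa_pH\big(y,\mu,\pa_xV(t,y,\mu)\big)\mu(dy)=0,\\
&V(T,x,\mu)=G(x,\mu),
\end{aligned}\right.
\end{equation}
where
\[
\cA V:=\frac{\sigma^2+\beta^2}{2}\Big(\Delta_xV+\int\tr\pa_{y\mu}V\,d\mu\Big)
+\beta^2\int\tr\pa_{x\mu}V\,d\mu+\frac{\beta^2}2\iint\tr\pa_{\mu\mu}V\,d\mu\,d\mu .
\]
This is Lions' master equation. Its solution is the equilibrium cost of a representative player in a mean field game; see \cite{CDLL,CD}.

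Classical solutions may break down in finite time, so global results need a structural condition. The first ones \cite{CDLL,CD,CCD} assumed Lasry--Lions monotonicity and a separable Hamiltonian $H=H_0(x,p)-F(x,\mu)$. An alternative, which appears in \cite{Ahuja} and, for potential games, in \cite{GM}, is displacement monotonicity:
\begin{equation}\label{dm}
\E\big\la\xi-\xi',\ \pa_xG(\xi,\cL_\xi)-\pa_xG(\xi',\cL_{\xi'})\big\ra\ge0 .
\end{equation}
Gangbo, M\'esz\'aros, Mou and Zhang \cite[Theorem 6.3]{GMMZ} found its counterpart for non-separable $H$ and proved global well-posedness for $\sigma=1$ and Lipschitz data. Building on \cite{MM}, Bansil, M\'esz\'aros and Mou \cite{BMM} treated $\sigma=0$ and data of quadratic growth. Mou and Zhang \cite{MZ1,MZ2} introduced semi-monotone and anti-monotone regimes. For strongly convex $H$, Bansil and M\'esz\'aros \cite{BM} reduced these to the displacement monotone one by the substitution $V\mapsto V+\frac\alpha2|x|^2$. Games of controls are treated in \cite{JM,LLMS}. All these conditions are expressed through quadratic forms on $L^2$. Graber and M\'esz\'aros \cite{GrM} gave uniqueness criteria of another kind for deterministic games, in terms of the best response map, and conjectured that further criteria exist.

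Our main result, Theorem \ref{thm-main}, replaces the choice of a quadratic form by a test on an ordinary differential equation. We regard $\G=\pa_{xx}V+\pa_{x\mu}V$ as the sum of a multiplication operator and an integral operator. In the absence of noise it evolves along characteristics, in reversed time, by
\begin{equation}\label{ric0}
\dot\G=-\G H_{pp}\G-\G(H_{px}+H_{p\mu})-H_{xp}\G-(H_{xx}+H_{x\mu}).
\end{equation}
Under the regularity and convexity hypotheses of Assumption \ref{assum}, we show that a weak-$*$ closed convex set of operators which is stable under conditioning and invariant under \eqref{ric0} is propagated by \eqref{master}, for all $\sigma,\beta\ge0$. If its elements are accretive in some $L^q$, up to a fixed constant, then \eqref{master} has a unique global classical solution.

The principal new application is the condition
\begin{equation}\label{qdm}
\E\Big[|\xi-\xi'|^{q-2}\big\la\xi-\xi',\ \pa_xG(\xi,\cL_\xi)-\pa_xG(\xi',\cL_{\xi'})\big\ra\Big]\ge0,
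\end{equation}
which we call \emph{$q$-displacement monotonicity}. The case $q=\infty$ is defined by duality. Under Assumption \ref{assum} we obtain global well-posedness in the following four situations, stated precisely in Proposition \ref{prop-regions}.
\begin{itemize}
\item[(A)] $2\le q<\infty$, $G$ is $q$-displacement monotone, and the possibly non-separable $H$ satisfies the inequality \eqref{Hq}. For $q=2$ this is the hypothesis of \cite{GMMZ}.
\item[(B)] $1\le q\le\infty$, $H=H_0(p)-F(x,\mu)$, and $F,G$ are $q$-displacement monotone. When $d\ge2$ we also restrict the anisotropy of $\nabla^2H_0$; the choice $H_0=\frac12|p|^2$ is allowed for every $q$.
\item[(C)] $1\le q\le\infty$, $G$ is $q$-displacement monotone, and $H=H_1+\frac c2(|p|^2-|x|^2)$, where $H_1$ is any sufficiently regular non-separable Hamiltonian and $c$ is large. The threshold for $c$ depends neither on $T$ nor on $\pa_{x\mu}G$.
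\item[(D)] $\sigma>0$, the data are Lipschitz, and they satisfy a condition of Lasry--Lions type in one block of state variables and of displacement type in the other. The data may be non-convex in the first block and non-separable in the second.
\end{itemize}

The gain over the case $q=2$ is strict. For $q\ne r$ there are $q$-displacement monotone costs with $|\pa_{xx}G|\le3$ which violate $r$-displacement monotonicity by an arbitrarily large constant. For a concrete example, take $d=1$ and pairwise costs $\psi*\mu$ with $\psi$ smooth and convex. They are displacement monotone when $\psi$ is even \cite[Remark 2.5]{GMMZ}. Case (B) with $q=\infty$ needs no symmetry, so being ahead of another player may be penalized differently from being behind. When the terminal potential has a non-even second derivative, such a game is neither Lasry--Lions monotone nor displacement monotone, and no substitution from \cite{BM} makes it displacement monotone. See Propositions \ref{prop-conv} and \ref{prop-distinct}.

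Our regularity hypotheses are implied by those of \cite{GMMZ}, but we ask for more derivatives than are stated in \cite{BM,BMM}. The improvement concerns the structural condition, which is sufficient and is not claimed to be necessary.

Several ideas come from earlier work. Convex invariant regions for parabolic systems go back to \cite{CCS,Ham}, and for backward SDEs to \cite{BQR}. Riccati equations for the gradient of a decoupling field are used in \cite{MWZZ,HRT,HL}. Accretivity in Banach spaces is classical \cite{LP}, and the restriction in (B) is a form of the $L^q$ ellipticity of \cite{CM,CaD}. The overall scheme is that of \cite{GMMZ}: propagate a one-sided bound, deduce a Lipschitz estimate, upgrade it to $W_1$, and continue a local solution. For $q\neq2$ the second step requires a different argument. A randomization shows that in $L^q$ a one-sided bound on $\G$, together with a bound on $\pa_{xx}V$, is automatically two-sided (Lemma \ref{lem-cone}(iii)). This is in the spirit of the results of Benyamini and Lin \cite{BL} on compact perturbations of the identity.

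Section \ref{sec-prelim} fixes the setting. Section \ref{sec-regions} contains the assumptions, the invariant regions and the examples. Regions are propagated in Section \ref{sec-prop}, and the Lipschitz estimate is proved in Section \ref{sec-lip}. Section \ref{sec-global} establishes global well-posedness. The local theory is proved in the Appendix.

\section{Preliminaries}\label{sec-prelim}

\subsection{The probability space}
Let $B^0,B$ be the coordinate processes on a product of two $d$-dimensional Wiener spaces on $[0,T]$, with points $\omega=(\omega^0,\omega^1)$, and put $W:=\sigma B+\beta B^0$. A third, atomless factor carries $\cF_0$, and $\cF_s$ is generated by $\cF_0$ and the Brownian motions up to time $s$. We realize $\E_s=\E[\,\cdot\,|\cF_s]$ by integrating out the increments after $s$. We write $\cL_\xi$ for the law of $\xi$ and $\cL_{\xi|B^0}$ for its conditional law given $B^0$. A tilde denotes an independent copy, with $\omega^0$ kept fixed when it is present, and $\tilde\E$ integrates over this copy only.

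\subsection{Calculus on the Wasserstein space}
The space $\cP_2$ carries the $W_2$ topology, and $M_2(\mu)^2:=\int|x|^2d\mu$. For $u(z,\mu)$ with $z\in\R^n$, the derivatives of order one are $\pa_zu(z,\mu)$ and the Lions derivative $\pa_\mu u(z,\mu,y)$; see \cite[Vol.~I, Chapter 5]{CD}. Those of order two are their derivatives in $z,y,\mu$. Derivatives of vector fields are Jacobian matrices, and matrices carry the operator norm.

We write $u\in\cC^2_{\rm lin}$ if the derivatives of orders one and two exist, are jointly continuous, and grow at most linearly in $M_2(\mu)$ and the finite dimensional variables. We call $u$ \emph{regular} if moreover these derivatives are bounded and those of order two are Lipschitz, with respect to $W_1$ in $\mu$. In that case $u$ and its first derivatives are Lipschitz in the same sense.

We use It\^o's formula in the following form \cite[Vol.~II, Theorem 4.17]{CD}. Suppose that $V$ and its derivatives occurring in \eqref{master} are jointly continuous, and that
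\begin{equation}\label{itoint}
\int\big(|\pa_\mu V|^2+|\pa_{y\mu}V|^2+|\pa_{x\mu}V|^2\big)d\mu+\iint|\pa_{\mu\mu}V|^2d\mu\,d\mu
\quad\text{is bounded on compact sets.}
\end{equation}
Let $dX=b\,ds+dW$ and $dX'=b'\,ds+dW$, with square integrable initial values and drifts, and let $\rho_s=\cL_{X'_s|B^0}$. Then
\begin{equation}\label{ito}
V(s,X_s,\rho_s)-\int_t^s\Big(\pa_tV+\cA V+\pa_xV\cdot b_r+\tilde\E\big[\pa_\mu V(\cdot,\tilde X'_r)\cdot\tilde b'_r\big]\Big)(r,X_r,\rho_r)\,dr
\end{equation}
is a local martingale. In all our applications its supremum is integrable, by quadratic growth, so it is a martingale.

\subsection{The $q$-displacement monotonicity}
For $\mu\in\cP_2$ let $\cE(\mu)$ be the space of pairs $\G=(a,k)$ with $a\in L^\infty(\mu;\R^{d\times d})$ and $k\in L^\infty(\mu\otimes\mu;\R^{d\times d})$, normed by $\|\G\|=\|a\|_\infty+\|k\|_\infty$. We call $a$ the local part and $k$ the kernel, and also write $\G=a+k$. If $\xi$ has law $\mu$, on any probability space, then $\G$ acts on integrable random vectors by
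\[
\G\eta:=a(\xi)\eta+\tilde\E\big[k(\xi,\tilde\xi)\tilde\eta\big].
\]
Composition makes $\cE(\mu)$ a Banach algebra with unit $I$ and product
\begin{equation}\label{product}
(a,k)(a',k')=\Big(aa',\ a(x)k'(x,y)+k(x,y)a'(y)+\int k(x,z)k'(z,y)\mu(dz)\Big).
\end{equation}
The adjoint is $\G^*=(a(x)^\top,k(y,x)^\top)$. For a vector field $u(x,\mu)$ we put
\[
Du(\mu):=\big(\pa_xu(\cdot,\mu),\pa_\mu u(\cdot,\mu,\cdot)\big)\in\cE(\mu).
\]
Let $\|k\|_{r,s}$ be the norm of the integral operator $k:L^r(\mu)\to L^s(\mu)$, so that $\|k\|_{r,s}\le\|k\|_{1,\infty}=\|k\|_\infty$. The norm $[\G]_q:=\|a\|_\infty+\|k\|_{q,q}$ is submultiplicative and at most $\|\G\|$.

If $\Pi$ is a Markov kernel on $\R^d$ with $\mu\Pi=\nu\in\cP_2$, we define the \emph{conditioning} $\Pi:\cE(\nu)\to\cE(\mu)$ by
\[
\Pi(a,k):=\Big(\int a(x')\Pi(x,dx'),\ \iint k(x',y')\Pi(x,dx')\Pi(y,dy')\Big).
\]
Conditional expectations contract every $L^r$. Hence $\Pi$ increases neither $\|a\|_\infty$ nor any $\|k\|_{r,s}$.

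\begin{defn}\label{def-q}
For $1\le q<\infty$ let $J(z)=J_q(z):=|z|^{q-2}z$, with $J(0)=0$. We call $\G\in\cE(\mu)$ \emph{$q$-monotone} if
\[
\E\la J(\eta),\G\eta\ra\ge0\quad\text{for all $(\xi,\eta)$ with $\cL_\xi=\mu$ and $\eta$ bounded.}
\]
We call $\G$ \emph{$\infty$-monotone} if $\G^*$ is $1$-monotone. The set of $q$-monotone elements is denoted by $\cM_q(\mu)$. A function $G$ with regular $\pa_xG$ is \emph{$q$-displacement monotone} if $D\pa_xG(\mu)\in\cM_q(\mu)$ for every $\mu$.
\end{defn}

For $q<\infty$, differentiating or integrating along segments shows that this is equivalent to \eqref{qdm} for bounded $\xi-\xi'$. Lasry--Lions monotonicity means that the kernel $\pa_{x\mu}G$ alone is $2$-monotone \cite[Remark 2.4]{GMMZ}.

\begin{lem}\label{lem-cone}
Let $1\le q\le\infty$.

(i) $\cM_q(\mu)$ is a weak-$*$ closed convex cone, and $\Pi\cM_q(\mu\Pi)\subset\cM_q(\mu)$. It contains $cI+\G$ whenever $[\G]_q\le c$.

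(ii) If $(a,k)\in\cM_q(\mu)$, then $\la a(x)v,v\ra\ge0$ for $\mu$-a.e.\ $x$ and all $v$.

(iii) If $q\ne2$ and $(a,k)\in\cM_q(\mu)$, then $\|k\|_{q,q}\le c_q\|a\|_\infty$, where $c_q$ depends only on $q$.

(iv) If $\la a(x)v,v\ra\ge\int|k(x,y)^\top v|\,\mu(dy)$ for $\mu$-a.e.\ $x$ and all unit vectors $v$, then $(a,k)\in\cM_\infty(\mu)$.
\end{lem}

\begin{proof}
In (i)--(iii) we may assume $q<\infty$, by passing to adjoints.

(i) Each map $\G\mapsto\E\la J(\eta),\G\eta\ra$ is linear and weak-$*$ continuous. Given $(\xi,\eta)$, let $\xi'$ have conditional law $\Pi(\xi,\cdot)$. Testing $\Pi\G$ with $(\xi,\eta)$ is the same as testing $\G$ with $(\xi',\eta)$. Finally, $|\E\la J(\eta),\G\eta\ra|\le[\G]_q\E|\eta|^q$ by H\"older's inequality.

(ii) Take $\eta=v\mathbf 1_A(\xi)\mathbf 1_E$, where $|v|=1$, $A$ is a Borel set, and $E$ is an independent event of probability $\e$. This gives $\e\int_A\la av,v\ra d\mu+O(\e^2)\ge0$. Let $\e\to0$.

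(iii) Let $\alpha,\gamma$ take values in $\{-1,2\}$, with $\mathbb P(\alpha=2)=(1+2^{q-1})^{-1}$ and $\mathbb P(\gamma=2)=\frac13$. Then $\E J(\alpha)=0$ and $\E\gamma=0$. Since $q\ne2$, both $\E\alpha$ and $\E J(\gamma)$ are nonzero. Let $u,v$ be bounded vector fields of unit norm in $L^q(\mu)$. Set $\eta=\alpha u(\xi)$ or $\eta=\gamma v(\xi)$ according to a fair coin, with $\xi,\alpha,\gamma$ and the coin independent. Then
\[
\E[\eta|\xi]=\tfrac12\E[\alpha]\,u(\xi),\qquad \E[J(\eta)|\xi]=\tfrac12\E[J(\gamma)]\,J(v(\xi)),\qquad\E|\eta|^q\le2^q,
\]
and therefore
\[
0\le\E\la J(\eta),\G\eta\ra\le2^q\|a\|_\infty+\tfrac14\E[\alpha]\,\E[J(\gamma)]\int\la J(v),ku\ra\,d\mu .
\]
If $ku\neq0$, the choices $v=\pm ku/\|ku\|_q$ make the integral equal to $\pm\|ku\|_q$. One of the two signs gives $\|ku\|_q\le c_q\|a\|_\infty$. Bounded fields are dense in $L^q(\mu)$, so the claim follows.

(iv) Since $|J_1|\le1$, we have
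\[
\E\la J_1(\eta),k^*\eta\ra\ge-\E\int|k(\xi,y)^\top\eta|\,\mu(dy)\ge-\E\la J_1(\eta),a(\xi)^\top\eta\ra.\qedhere
\]
\end{proof}

\subsection{The mean field system}
For $\xi\in L^2(\cF_t)$, the Pontryagin system of the game on $[t,T]$ is
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
X_s&=\xi+W_s-W_t-\int_t^s\pa_pH(X_r,\rho_r,P_r)\,dr,\\
P_s&=\E_s\Big[\pa_xG(X_T,\rho_T)-\int_s^T\pa_xH(X_r,\rho_r,P_r)\,dr\Big].
\end{aligned}\right.
\end{equation}
It is the \emph{mean field system} when it is closed by $\rho_s=\cL_{X_s|B^0}$.

To follow the dependence on the initial data we use \emph{regular fields} on an interval. These are functions $u_{t,s}(x,\mu;\omega)$, with $t\le s$ in the interval, which have the following properties. They depend on $\omega$ only through its increments on $[t,s]$. They are regular in $(x,\mu)$, with constants independent of $(t,s,\omega)$. They are jointly continuous in all variables, together with their derivatives of orders one and two. Finally, $|u|\le C(1+|x|+M_2(\mu)+\|\omega\|_\infty)$. For an $\R^d$-valued regular field $X$, we denote by $\rho_{t,s}(\mu;\omega^0)$ the law of $X_{t,s}(z,\mu;\omega^0,\omega^1)$ when $z\sim\mu$ and $\omega^1$ are independent.

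\section{Invariant regions for non-separable $H$}\label{sec-regions}

We allow both the quadratic growth of \cite{BMM} and the Lipschitz setting of \cite{GMMZ}.

\begin{assum}\label{assum}
$G\in\cC^2_{\rm lin}$, $\pa_xG$ is regular, and one of the following holds.

(Q) $H\in\cC^2_{\rm lin}$, $\pa_xH$ and $\pa_pH$ are regular, and for some $L>0$,
\begin{equation}\label{convex}
|(\pa_{p\mu}H)^\top\zeta|^2\le L\la\pa_{pp}H\,\zeta,\zeta\ra\quad\text{at all points and for all }\zeta\in\R^d.
\end{equation}

(L) For every $R'$, the properties in (Q) hold and $\pa_pH$ is bounded on $\{|p|\le R'\}$, with constants depending on $R'$. Moreover $|\pa_xG|\le L_0$ and $|\pa_xH|\le L_0(1+|p|)$.
\end{assum}

Condition \eqref{convex} holds if $H$ is uniformly convex in $p$, or convex and separable. Assumptions 3.1 and 3.2 of \cite{GMMZ} imply (L), with \eqref{convex} coming from their Assumption 3.2(iv).

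In case (L) we set $R:=(1+L_0)e^{L_0T}$. A Lipschitz map $\varphi\in C^1(\R^d;\R^d)$ is called \emph{admissible} if we are in case (Q), or if we are in case (L) and $|\varphi|\le R$. Given $\mu$ and such a $\varphi$, we write $H_{xx},H_{xp},H_{px}=H_{xp}^\top,H_{pp}$ for the local elements, and $H_{x\mu},H_{p\mu}$ for the kernels, obtained by evaluating the derivatives of $H$ at $p=\varphi(x)$. We put $DH_p:=H_{px}+H_{p\mu}$, $DH_x:=H_{xx}+H_{x\mu}$, and
\begin{equation}\label{ric}
\cR^\varphi(\G):=-\G H_{pp}\G-\G\,DH_p-H_{xp}\G-DH_x,\qquad\G\in\cE(\mu).
\end{equation}
We enlarge $L$ so that it also bounds the sum of the supremum norms of the first derivatives of $\pa_xG,\pa_xH,\pa_pH$. In case (L), all bounds refer to $|p|\le R+2$.

A \emph{classical solution} is a function $V$ which is continuous together with its derivatives occurring in \eqref{master}, satisfies \eqref{master} and \eqref{itoint}, grows at most quadratically in $|x|+M_2(\mu)$, and has bounded $\pa_{xx}V$ and $\pa_{x\mu}V$. In case (L) we also require that $\pa_xV$ be bounded. Solutions of \eqref{fbsde} are required to be square integrable, with $P$ bounded in case (L).

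A \emph{regular solution} on $[t_0,T]$ is a regular field $(X,P)$ such that $(X_{t,\cdot},P_{t,\cdot})(x,\mu)$ solves \eqref{fbsde} with $\xi=x$ and $\rho=\rho_{t,\cdot}(\mu)$, and such that, with $U(t,x,\mu):=P_{t,t}(x,\mu)$ and $t\le s\le u$,
\begin{equation}\label{flow}
P_{t,s}=U(s,X_{t,s},\rho_{t,s}),\qquad X_{t,u}=X_{s,u}(X_{t,s},\rho_{t,s}),\qquad\rho_{t,u}=\rho_{s,u}(\rho_{t,s}).
\end{equation}
In case (L) we require $|P|\le R$. The following local result is of a known type, cf.\ \cite{CD,CCD,GMMZ}. We prove it in the Appendix under our hypotheses.

\begin{prop}\label{prop-local}
Let Assumption \ref{assum} hold.

(i) For every $\ell$ there is $\delta>0$, depending only on $\ell$ and the data, with the following property. Every regular solution on $[t_1,T]$ with $|\pa_xU(t_1,\cdot)|,|\pa_\mu U(t_1,\cdot)|\le\ell$ extends to $[(t_1-\delta)^+,T]$. The case $t_1=T$ is included.

(ii) If there is a regular solution on $[t_0,T]$, then, with $\widehat L:=p\cdot\pa_pH-H$,
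\begin{equation}\label{Vdef}
V(t,x,\mu):=\E\Big[G(X_{t,T},\rho_{t,T})+\int_t^T\widehat L(X_{t,s},\rho_{t,s},P_{t,s})\,ds\Big]
\end{equation}
is the unique classical solution on $[t_0,T]$, and $\pa_xV=U$. The mean field system has a unique solution for every $t\ge t_0$ and $\xi\in L^2(\cF_t)$.

(iii) Let $V$ be any classical solution. If $X$ solves the forward equation in \eqref{fbsde} with $P_s=\pa_xV(s,X_s,\rho_s)$ and $\rho_s=\cL_{X_s|B^0}$, then $(X,P)$ solves the mean field system.
\end{prop}

We now introduce the structural condition.

\begin{defn}\label{def-region}
A \emph{region} is a family of nonempty, convex, weak-$*$ closed sets $\cK_t(\mu)\subset\cE(\mu)$, for $t\in[0,T]$ and $\mu\in\cP_2$, such that $\Pi\cK_t(\mu\Pi)\subset\cK_t(\mu)$ for every conditioning $\Pi$.

It is \emph{invariant} if for every $N$ there is $C_N$ such that
\begin{equation}\label{inv}
\dist\big(\G+h\cR^\varphi(\G),\ \cK_{t-h}(\mu)\big)\le C_Nh^2
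\end{equation}
for all $t,\mu$, all admissible $\varphi$, all $\G\in\cK_t(\mu)$ with $\|\G\|\le N$, and $0<h\le\min(t,1/C_N)$.

It is \emph{semi-monotone} if there are $q\in[1,\infty]$ and $\lambda\ge0$ such that $\G+\lambda I\in\cM_q(\mu)$ for all $t,\mu$ and all $\G\in\cK_t(\mu)$. It is \emph{weakly semi-monotone} if, for every $N$, this holds for the elements with $\|a\|_\infty\le N$, with $\lambda$ depending on $N$.
\end{defn}

The map $\cR^\varphi$ is quadratic with uniformly bounded coefficients. By Taylor's formula, \eqref{inv} therefore holds if every solution of $\dot\G=\cR^\varphi(\G)$ with $\G(0)\in\cK_t(\mu)$ satisfies $\G(h)\in\cK_{t-h}(\mu)$ for as long as it exists, $h\le t$. The noise intensities do not enter the definition.

\begin{prop}\label{prop-regions}
Let Assumption \ref{assum} hold. In each of the following cases there is an invariant region, independent of $t$, which contains $D\pa_xG(\mu)$ for every $\mu$. In cases (A)--(C) it is contained in $\cM_q$, and in case (D) it is weakly semi-monotone. The inequalities \eqref{Hq} and \eqref{Hpi} are required for all $\mu$, all admissible $\varphi$, and all $(\xi,\eta,\zeta)$ with $\cL_\xi=\mu$ and $\eta,\zeta$ bounded.

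(A) $2\le q<\infty$, $G$ is $q$-displacement monotone, and
\begin{equation}\label{Hq}
\E\Big[\big\la\nabla J(\eta)(DH_p\,\eta+H_{pp}\zeta),\zeta\big\ra-\big\la J(\eta),DH_x\,\eta+H_{xp}\zeta\big\ra\Big]\ge0 .
\end{equation}

(B) $1\le q\le\infty$, $H=H_0(p)-F(x,\mu)$, and $F,G$ are $q$-displacement monotone. In addition, either $d=1$ or
\begin{equation}\label{ell}
\la\nabla^2H_0(p)\zeta,\zeta\ra\ge\big|1-\tfrac2q\big|\,|\nabla^2H_0(p)\zeta|\,|\zeta|\quad\text{for all }p,\zeta.
\end{equation}

(C) $1\le q\le\infty$, $G$ is $q$-displacement monotone, and $H=H_1+\frac c2(|p|^2-|x|^2)$. Here $H_1\in\cC^2_{\rm lin}$ has regular $\pa_xH_1,\pa_pH_1$, and $c\ge c_*$, where $c_*$ depends only on $q$, on $\|\pa_{xx}G\|_\infty$, and on the bounds for the first derivatives of $\pa_xH_1,\pa_pH_1$. Such an $H$ automatically satisfies (Q).

(D) An orthogonal projection $\pi$ of $\R^d$ commutes with $\pa_{xx}G,\pa_{xx}H,\pa_{xp}H,\pa_{pp}H$ at all points, and $\pi\,\pa_{p\mu}H=\pa_{p\mu}H$. Moreover $\pi\pa_{xx}G+\pa_{x\mu}G\in\cM_2(\mu)$ for all $\mu$, and
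\begin{equation}\label{Hpi}
\E\Big[\la H_{pp}\zeta,\zeta\ra+\la H_{p\mu}\eta,\zeta\ra-\big\la(\pi H_{xx}+H_{x\mu})\eta,\eta\big\ra\Big]\ge0 .
\end{equation}
\end{prop}

\begin{proof}
All the families below are regions by Lemma \ref{lem-cone}(i).

(A) Take $\cK=\cM_q$. Let $\dot\G=\cR^\varphi(\G)$ on $[0,h]$ with $\G(0)\in\cM_q(\mu)$. Given $\xi$ and a bounded $\eta(h)$, solve the linear equation $\dot\eta=(DH_p+H_{pp}\G)\eta$ in $L^\infty$ on $[0,h]$, and put $\zeta=\G\eta$. By \eqref{ric}, $\dot\zeta=-DH_x\eta-H_{xp}\zeta$. Since $J\in C^1$, the derivative of $\E\la J(\eta),\zeta\ra$ is the left side of \eqref{Hq}. Thus $\E\la J(\eta),\zeta\ra$ is nondecreasing and starts from a nonnegative value. Hence $\G(h)\in\cM_q(\mu)$.

(B) Again take $\cK=\cM_q$, and write $A=\nabla^2H_0\ge0$. For $q<\infty$ we claim that
\begin{equation}\label{Jmon}
\la J(z+A\zeta)-J(z),\zeta\ra\ge0\quad\text{for all }z,\zeta\in\R^d.
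\end{equation}
If $d=1$ or $q=1$, then $A\zeta$ is a nonnegative multiple of $\zeta$, and \eqref{Jmon} follows from the monotonicity of $J$. Otherwise let $z\ne0$ and $e=z/|z|$. Reflections are isometries, so $|2\la e,u\ra\la e,v\ra-\la u,v\ra|\le|u||v|$. Therefore
\[
|z|^{2-q}\la\nabla J(z)A\zeta,\zeta\ra=\la A\zeta,\zeta\ra+(q-2)\la e,A\zeta\ra\la e,\zeta\ra
\ge\tfrac q2\la A\zeta,\zeta\ra-\tfrac{|q-2|}2|A\zeta||\zeta|\ge0 .
\]
Integration gives \eqref{Jmon} when the segment $[z,z+A\zeta]$ misses the origin. The general case follows by continuity, as $d\ge2$ and $q>1$.

For $\G\in\cM_q(\mu)$ and small $h$, put $\G_h:=\G(I+hA\G)^{-1}$. Given $\eta$, let $\eta'=(I+hA\G)^{-1}\eta$ and $\zeta=\G\eta'$. Then
\[
\E\la J(\eta),\G_h\eta\ra=\E\la J(\eta'+hA\zeta),\zeta\ra\ge\E\la J(\eta'),\G\eta'\ra\ge0,
\]
so $\G_h\in\cM_q(\mu)$. This also holds for $q=\infty$, because $\G_h^*=\G^*(I+hA\G^*)^{-1}$ and \eqref{ell} is the same for $q=1$ and $q=\infty$. The element $\G_h+hD\pa_xF$ of $\cM_q(\mu)$ equals $\G+h\cR^\varphi(\G)+O(h^2)$, uniformly for $\|\G\|\le N$. This proves \eqref{inv}.

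(C) Let $L_1\ge1$ bound the sum of the norms of the first derivatives of $\pa_xH_1,\pa_pH_1$. If $c\ge2L_1$, then $H$ is uniformly convex in $p$ and satisfies (Q).

Suppose first that $2\le q<\infty$, and let $S:=\E[|\eta|^q+|\eta|^{q-2}|\zeta|^2]$. The quadratic part of $H$ contributes at least $cS$ to \eqref{Hq}. The contribution of $H_1$ is bounded in absolute value by
\[
qL_1\,\E\big[|\eta|^{q-2}(|\eta|+|\zeta|)(|\eta|+\E|\eta|+|\zeta|)\big]\le C_qL_1S,
\]
by the inequalities of Young and H\"older. Thus (A) applies for large $c$.

For the remaining exponents we have $q\ne2$. Let $\Lambda=\max(2,\|\pa_{xx}G\|_\infty)$ and
\[
\cK(\mu):=\{(a,k)\in\cM_q(\mu):\ a=a^\top\le\Lambda\}.
\]
By Lemma \ref{lem-cone}(ii) and (iii), $[\G]_q\le(1+c_q)\Lambda$ on $\cK$. We have $\cR^\varphi(\G)=c(I-\G^2)+\cR_1(\G)$, where $\cR_1$ is the map \eqref{ric} of $H_1$, and
\[
[\cR_1(\G)]_q\le L_1\big(1+(1+c_q)\Lambda\big)^2=:c_*.
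\]
For $c\ge c_*$, the element $\G(I+hc\G)^{-1}+h(cI+\cR_1(\G))$ is $q$-monotone, by the proof of (B) and Lemma \ref{lem-cone}(i). Its local part is symmetric and at most $\Lambda/(1+hc\Lambda)+2hc$, which is at most $\Lambda$ when $hc\Lambda\le1$. This element differs from $\G+h\cR^\varphi(\G)$ by $O(h^2)$, so \eqref{inv} holds.

(D) Let $\cK(\mu)$ consist of the $\G=a+k$ such that $a$ is symmetric, $a$ commutes with $\pi$, and $\G^\pi:=\pi a+k\in\cM_2(\mu)$. It is weakly semi-monotone with $\lambda=N$. Let $\dot\G=\cR^\varphi(\G)$ start in $\cK(\mu)$. The local part solves a closed equation, and it stays symmetric and commutes with $\pi$. The matrix $a_1:=a-\pi a$ satisfies $a_1H_{p\mu}=0$ and
\[
\dot a_1=-a_1H_{pp}a_1-a_1H_{px}-H_{xp}a_1-(H_{xx}-\pi H_{xx}).
\]
Subtracting this from \eqref{ric} gives
\[
\dot\G^\pi=-\G^\pi(DH_p+H_{pp}\G)-(a_1H_{pp}+H_{xp})\G^\pi-(\pi H_{xx}+H_{x\mu}).
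\]
Take $\eta$ as in (A), but now put $\zeta=\G^\pi\eta$. Then
\[
\dot\eta=DH_p\eta+H_{pp}a_1\eta+H_{pp}\zeta,\qquad\dot\zeta=-(a_1H_{pp}+H_{xp})\zeta-(\pi H_{xx}+H_{x\mu})\eta .
\]
In the derivative of $\E\la\eta,\zeta\ra$ the terms containing $a_1$, $H_{px}$ and $H_{xp}$ cancel, and the left side of \eqref{Hpi} remains. We conclude as in (A).
\end{proof}

\begin{rem}\label{rem-old}
For $q=2$, \eqref{Hq} coincides with \eqref{Hpi} for $\pi=\mathrm{Id}$. If $H_{pp}>0$, minimizing over $\zeta$ turns it into
\[
\E\la DH_x\eta,\eta\ra+\tfrac14\E\big|H_{pp}^{-1/2}H_{p\mu}\eta\big|^2\le0,
\]
which is \cite[Definition 3.4]{GMMZ}. The inequality \eqref{Hq} with $q=2$ also follows by differentiating the first order condition of \cite{BMM}.

The hypothesis of \cite{BM} is that $G+\frac\alpha2|x|^2$ and $H_\alpha:=H(x,\mu,p-\alpha x)$ be displacement monotone. The map \eqref{ric} of $H_\alpha$, evaluated at $\varphi(x)+\alpha x$ and $\G+\alpha I$, equals $\cR^\varphi(\G)$. So this hypothesis makes the region $\cM_2-\alpha I$ invariant. Finally, (D) with $\pi=0$ is the separable Lasry--Lions regime.
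\end{rem}

The next two propositions show that the exponents $q\neq2$ give new classes of games.

\begin{prop}\label{prop-conv}
Let $d=1$. Let $H_0,\psi_1,\psi_2$ be convex $C^4$ functions with bounded derivatives of orders $2,3,4$, and let $H_0''>0$. Then
\[
H=H_0(p)-(\psi_1*\mu)(x),\qquad G=(\psi_2*\mu)(x)
\]
satisfy Assumption \ref{assum} and (B) with $q=\infty$. If $\psi_2''$ is not even, then $G$ is neither Lasry--Lions monotone nor displacement monotone, and there is no $\alpha$ for which both $G+\frac\alpha2x^2$ and $H_\alpha$ are displacement monotone.
\end{prop}

\begin{proof}
Case (Q) of Assumption \ref{assum} is immediate. For $\psi*\mu$ we have $a(x)=\int\psi''(x-y)\mu(dy)$ and $k(x,y)=-\psi''(x-y)$, so Lemma \ref{lem-cone}(iv) applies.

Suppose that $\psi_2''(z)\ne\psi_2''(-z)$, and let $\mu=\frac12(\delta_0+\delta_z)$. Testing the kernel of $D\pa_xG$ with $\eta=1$ gives a negative number. Testing $D\pa_xG$ with $\eta=1+\e\mathbf 1_{\{\xi=z\}}$ gives $\frac\e4(\psi_2''(z)-\psi_2''(-z))+O(\e^2)$, which takes negative values. Finally, $D\pa_x(\psi_1*\mu)$ annihilates constants. Thus \eqref{Hq} for $H_\alpha$, with $q=2$, $\eta=1$ and $\zeta=0$, reads $-\alpha^2\E H_0''\ge0$. This forces $\alpha=0$.
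\end{proof}

\begin{prop}\label{prop-distinct}
Let $q\ne r$ in $[1,\infty]$, $N\ge0$ and $T>0$. There are $G^1,G^2\in\cC^2_{\rm lin}$, with regular gradients and $|\pa_{xx}G^i|\le3$, such that:

(i) $G^1$ is $q$-displacement monotone, $G^2$ is $r$-displacement monotone, and $G^1+\frac N2|x|^2$ is not $r$-displacement monotone;

(ii) for $\sigma=\beta=0$, $H=\frac12|p|^2$ and $G=G^1+G^2$, equation \eqref{master} has no classical solution on $[0,T]$.
\end{prop}

\begin{proof}
We write the construction for $d=1$. For larger $d$, keep the term $|x|^2$ and let all the other terms act on first coordinates.

Choose $m_1,m_2>0$ with $m_1+m_2=1$ so that $K:=(m_1/m_2)^{1/r-1/q}$ is large. Let $u_1,u_2\in C_c^\infty(\R;[0,1])$ have disjoint supports, with $u_1(1)=u_2(0)=1$. Let $\chi\in C_c^\infty(\R^2;[0,1])$ be supported in $\{s_1\le2m_1,\ s_2\le2m_2\}$, with $\chi(m_1,m_2)=1$. For $1/\e\in2\pi\mathbb N$, put $u_i^\e=u_i(\e\,\cdot)$ and
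\[
\theta_i(\mu)=\chi\Big(\int u_1^\e d\mu,\int u_2^\e d\mu\Big)\int u_i^\e(y)\sin y\,\mu(dy).
\]
With $\kappa_1^{-1}=2m_1^{1/q}m_2^{1-1/q}$ and $\kappa_2^{-1}=2m_2^{1/r}m_1^{1-1/r}$, define
\[
G^1=|x|^2-\kappa_1\theta_2(\mu)\int_0^xu_1^\e,\qquad G^2=|x|^2-\kappa_2\theta_1(\mu)\int_0^xu_2^\e .
\]
Uniformly in $\mu$, we have $D\pa_xG^1=2I-\kappa_1\chi\,u_1^\e(x)u_2^\e(y)\cos y+O(\e)$. By the choice of the support of $\chi$, the displayed kernel has $\|\cdot\|_{q,q}$-norm at most $\kappa_1(2m_1)^{1/q}(2m_2)^{1-1/q}=1$. Lemma \ref{lem-cone}(i) shows that $G^1$ is $q$-displacement monotone for small $\e$. In the same way, $G^2$ is $r$-displacement monotone.

At $\mu=m_1\delta_{1/\e}+m_2\delta_0$ the $O(\e)$ terms vanish. On functions of the two atoms,
\[
D\pa_xG^1=\begin{pmatrix}2&-\kappa_1m_2\\0&2\end{pmatrix},\qquad D\pa_xG^2=\begin{pmatrix}2&0\\-\kappa_2m_1&2\end{pmatrix}.
\]
For $r<\infty$ and $\eta=(m_1^{-1/r},m_2^{-1/r})$ we get
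\[
\E\la J_r(\eta),(D\pa_xG^1+NI)\eta\ra=2(2+N)-K/2<0 .
\]
For $r=\infty$, testing the adjoint with $J_1$ and $\eta=(m_1^{-1},m_2^{-1})$ gives the same value. This proves (i).

The sum $\G$ of the two matrices has the eigenvalue $4-\frac12\sqrt K$. For large $K$ it equals $-1/\tau$ with $0<\tau\le T$. Let $\eta$ be a corresponding eigenvector, and write $g(\xi)=\pa_xG(\xi,\cL_\xi)$. Suppose that $V$ is a classical solution. The equation $\dot X=-\pa_xV(s,X,\cL_X)$ is Lipschitz in $L^2(\cF_0)$, so it can be solved backward from any $X_T=\xi$. By Proposition \ref{prop-local}(iii), $\pa_xV$ is constant along this solution. Hence the lift of $\pa_xV(T-\tau,\cdot)$ maps $\xi+\tau g(\xi)$ to $g(\xi)$. This lift is Lipschitz, so perturbing $\xi\sim\mu$ in the direction $\eta$ gives $\|\G\eta\|_2\le C\|\eta+\tau\G\eta\|_2=0$. This is a contradiction.
\end{proof}

By (ii), two different exponents cannot be merged into one convex class of terminal costs for which \eqref{master}, with $H=\frac12|p|^2$, is always well posed.

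\section{The propagation of invariant regions}\label{sec-prop}

In this section and the next, Assumption \ref{assum} holds and $(X,P)$ is a regular solution on $[t_0,T]$. We put
\[
\G_t(\mu):=DU(t,\mu)=(a_t,k_t),\qquad a_t=\pa_{xx}V(t,\cdot),\quad k_t=\pa_{x\mu}V(t,\cdot).
\]
We write $\cR_t$ for the map \eqref{ric} with $\varphi=U(t,\cdot,\mu)$, which is admissible.

Let $\Pi_{t,s}(x,\cdot)$ be the law of $X_{t,s}(x,\mu)$ given $\omega^0$, so that $\mu\Pi_{t,s}=\rho_{t,s}(\mu)$. For a pair $M=(a(x,\mu),k(x,\mu,y))$ of bounded Borel functions, define $(\cT_{t,s}M)(\mu):=\E[\Pi_{t,s}M(\rho_{t,s})]$. Explicitly, with $\mu$ suppressed,
\[
\cT_{t,s}M=\Big(\E\,a\big(X_{t,s}(x),\rho_{t,s}\big),\ \E\tilde\E\,k\big(X_{t,s}(x),\rho_{t,s},\tilde X_{t,s}(y)\big)\Big).
\]
These maps contract the supremum norm. By \eqref{flow} and the independence of increments, $\cT_{t,u}=\cT_{t,s}\cT_{s,u}$.

\begin{lem}\label{lem-duhamel}
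For $t_0\le t\le u\le T$,
\begin{equation}\label{duhamel}
\G_t=\cT_{t,u}\G_u+\int_t^u\cT_{t,s}\big[\cR_s(\G_s)\big]\,ds .
\end{equation}
\end{lem}

\begin{proof}
Let $h=u-t$. The error terms below are uniform in $(t,x,\mu,y,\omega)$, with constants which may depend on the solution. Put
\[
b_s(x,\mu):=-\pa_pH(x,\mu,U(s,x,\mu)),\qquad f_s(x,\mu):=-\pa_xH(x,\mu,U(s,x,\mu)).
\]
Then $Db_s=-DH_p-H_{pp}\G_s$ and $Df_s=-DH_x-H_{xp}\G_s$, so $\cR_s(\G_s)=\G_sDb_s+Df_s$. Abbreviate $X_s=X_{t,s}$, and omit the measure arguments.

We differentiate $X_u=x+W_u-W_t+\int_t^ub_s(X_s)\,ds$ by the chain rule \eqref{chain}. This first gives $\pa_xX_u=\mathrm{Id}+O(h)$ and $\pa_\mu X_u=O(h)$. Inserting these estimates again, we find
\begin{equation}\label{dX}
\begin{aligned}
\pa_xX_u(x)&=\mathrm{Id}+\int_t^u\pa_xb_s(X_s(x))\,ds+O(h^2),\\
\pa_\mu X_u(x,y)&=\int_t^u\tilde\E\,\pa_\mu b_s(X_s(x),\tilde X_s(y))\,ds+O(h^2).
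\end{aligned}
\end{equation}
For a regular vector field $g$ with $Dg=(a,k)$, let $\cS_{t,u}g:=\E\,g(X_u,\rho_{t,u})$. The local part of $D\cS_{t,u}g$ is $\E[a(X_u(x))\pa_xX_u(x)]$, and its kernel is
\[
\E\tilde\E\Big[a(X_u(x))\pa_\mu X_u(x,y)+k(X_u(x),\tilde X_u(y))\pa_x\tilde X_u(y)
+\int k(X_u(x),\tilde X_u(z))\pa_\mu\tilde X_u(z,y)\,\mu(dz)\Big].
\]
Substitute \eqref{dX}, and in the integrand at time $s$ condition on all the noises up to time $s$. By \eqref{flow}, this replaces $(a,k)$ by $\cT_{s,u}Dg$, evaluated at the positions at time $s$. The three resulting kernel terms are the three terms of the product \eqref{product}. Hence
\begin{equation}\label{DS}
D\cS_{t,u}g=\cT_{t,u}Dg+\int_t^u\cT_{t,s}\big[(\cT_{s,u}Dg)\,Db_s\big]ds+O(h^2).
\end{equation}

The backward equation gives $U(t)=\cS_{t,u}U(u)+\int_t^u\cS_{t,s}f_s\,ds$. Applying \eqref{DS} to both terms, we get
\[
\G_t=\cT_{t,u}\G_u+\int_t^u\cT_{t,s}\big[(\cT_{s,u}\G_u)Db_s+Df_s\big]ds+O(h^2).
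\]
The same formula on $[s,u]$ shows that $\cT_{s,u}\G_u=\G_s+O(h)$. Thus \eqref{duhamel} holds up to $O(h^2)$. Now divide a fixed interval into $n$ equal parts and use the semigroup property. The total error is $O(1/n)$, so the identity is exact.
\end{proof}

\begin{thm}\label{thm-max}
Let $\cK$ be an invariant region with $D\pa_xG(\mu)\in\cK_T(\mu)$ for all $\mu$. Then $\G_t(\mu)\in\cK_t(\mu)$ for all $t\in[t_0,T]$ and all $\mu$.
\end{thm}

\begin{proof}
Let $\cK_t^\e(\mu)$ be the sum of $\cK_t(\mu)$ and the closed ball of radius $\e$ in $\cE(\mu)$. The ball is weak-$*$ compact and conditionings are contractions, so $\cK^\e$ is again a region. By the theorems of Hahn--Banach and Fubini, a weak-$*$ closed convex set contains the average of any bounded, jointly measurable family of its elements. Consequently, for all $\tau$ and all $t\le s$,
\begin{equation}\label{avg}
M(\nu)\in\cK^\e_\tau(\nu)\ \text{ for all }\nu\quad\Longrightarrow\quad(\cT_{t,s}M)(\mu)\in\cK^\e_\tau(\mu)\ \text{ for all }\mu .
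\end{equation}

Suppose that $\G_u(\nu)\in\cK_u^\e(\nu)$ for all $\nu$, with $\e\le1$, and let $t=u-h$. For $s\in[t,u]$ put $M_s:=\cT_{s,u}\G_u$. By \eqref{duhamel} we have $\G_s=M_s+O(h)$. Since $\cT_{t,s}M_s=\cT_{t,u}\G_u$, it follows that
\[
\G_t=\frac1h\int_t^u\cT_{t,s}\big[M_s+h\cR_s(M_s)\big]ds+O(h^2).
\]
By \eqref{avg}, $M_s(\nu)$ is within $\e$ of an element of $\cK_u(\nu)$, whose norm is bounded independently of $s,\nu,h$. We apply \eqref{inv} to that element and use that $\cR_s$ is uniformly Lipschitz on bounded sets. For small $h$ this shows that $M_s+h\cR_s(M_s)$ takes values in $\cK_t^{\e'}$, where $\e'=(1+Ch)\e+Ch^2$. Using \eqref{avg} again, averaging in $s$, and enlarging $C$, we find that $\G_t$ takes values in $\cK_t^{\e'}$.

Start from $\e=0$ at time $T$ and iterate along a uniform partition of $[t,T]$ with mesh $h$. The radii stay below $e^{CT}h$, which is at most $1$ for small $h$. Letting $h\to0$ proves the theorem.
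\end{proof}

\section{The uniform Lipschitz continuity of $\pa_xV$}\label{sec-lip}

We now show that semi-monotonicity with any one exponent implies a $W_1$-Lipschitz estimate. No monotonicity of $H$ is used.

\begin{thm}\label{thm-lip}
Suppose that $\G_t(\mu)+\lambda I\in\cM_q(\mu)$ for all $t\in[t_0,T]$ and all $\mu$, where $1\le q\le\infty$ and $\lambda\geq0$. Then $|\pa_{xx}V|+|\pa_{x\mu}V|\le C$ on $[t_0,T]$, where $C$ depends only on $d,T,L,q,\lambda$.
\end{thm}

\begin{proof}
Put $A(t):=\sup_\mu\|a_t(\mu)\|_\infty$ and $n_{r,s}(t):=\sup_\mu\|k_t(\mu)\|_{r,s}$. These functions are bounded and lower semicontinuous in $t$. Measures with full support are dense and $a_t,k_t$ are continuous, so $A(t)$ and $n_{1,\infty}(t)$ are the pointwise suprema of $|a_t|$ and $|k_t|$.

\emph{Step 1. The local part.} The matrix $a_t$ is symmetric, and $a_t\ge-\lambda$ by Lemma \ref{lem-cone}(ii). The local part of $\cR_s(\G_s)$ is $-a_sH_{pp}a_s-a_sH_{px}-H_{xp}a_s-H_{xx}$, and its first term is nonpositive. So \eqref{duhamel} with $u=T$ bounds $a_t$ from above, and
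\[
A(t)\le\lambda+L+\int_t^T(2LA(s)+L)\,ds .
\]
By Gr\"onwall's lemma, $A\le C$.

\emph{Step 2. The bound $n_{q,q}\le C$.} For $q\ne2$ this follows from Step 1 and Lemma \ref{lem-cone}(iii), applied to $\G_t+\lambda I$.

For $q=2$ we use an energy argument, as in \cite[Theorem 5.1]{GMMZ} and \cite{MM}. Let $(X,P)$ and $(X',P')$ solve the mean field system on $[t,T]$ with initial states $\xi,\xi'\in L^2(\cF_0)$. Put $\eta=X-X'$ and $\zeta=P-P'$. Integrating the hypothesis along the segment from $X'_s$ to $X_s$, with $\omega^0$ fixed, gives
\[
m(s):=\E\big[\la\eta_s,\zeta_s\ra+(\lambda+1)|\eta_s|^2\big]\ge\E|\eta_s|^2 .
\]
In the next formula the derivatives of $H$ are evaluated at $(X'+\theta\eta,\cL_{X'+\theta\eta|B^0},P'+\theta\zeta)$. The process $\eta$ has no martingale part, and the terms $\la H_{px}\eta,\zeta\ra$ and $\la\eta,H_{xp}\zeta\ra$ cancel. Thus
\[
\dot m=\int_0^1\E\Big[\la DH_x\eta,\eta\ra-\la H_{p\mu}\eta,\zeta\ra-\la H_{pp}\zeta,\zeta\ra-2(\lambda+1)\la\eta,DH_p\eta+H_{pp}\zeta\ra\Big]d\theta .
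\]
By \eqref{convex}, the bound $|H_{pp}\zeta|^2\le L\la H_{pp}\zeta,\zeta\ra$, and Young's inequality, we get $\dot m\le C\E|\eta|^2\le Cm$. Hence $\sup_s\E|\eta_s|^2\le Cm(t)$. The backward equation gives
\[
\|\zeta_s\|_2\le L\|\eta_T\|_2+L\int_s^T(\|\eta_r\|_2+\|\zeta_r\|_2)\,dr.
\]
Therefore $\|\zeta_t\|_2^2\le Cm(t)\le C(\|\eta_t\|_2\|\zeta_t\|_2+\|\eta_t\|_2^2)$, which implies $\|\zeta_t\|_2\le C\|\xi-\xi'\|_2$. The lift of $U(t,\cdot)$ to $L^2$ is thus $C$-Lipschitz, so its derivative $\G_t$ has norm at most $C$ on $L^2$. With Step 1 this gives $n_{2,2}\le C$.

\emph{Step 3. The pointwise bound.} The kernel of $\cR^\varphi(a+k)$ is
\[
-kH_{pp}k-(aH_{pp}+H_{xp})k-k(H_{pp}a+DH_p)-aH_{p\mu}-H_{x\mu}.
\]
We have $\|kH_{pp}k\|_{r,s}\le L\|k\|_{q,s}\|k\|_{r,q}$, and $\cT$ does not increase $\sup_\mu\|\cdot\|_{r,s}$. By \eqref{duhamel} and Step 1,
\[
n_{r,s}(t)\le C+C\int_t^T\big(n_{r,s}+n_{q,s}\,n_{r,q}\big)(\tau)\,d\tau .
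\]
Since $n_{q,q}\le C$, this inequality is linear for $(r,s)=(1,q)$ and for $(r,s)=(q,\infty)$. Gr\"onwall's lemma bounds $n_{1,q}$ and $n_{q,\infty}$. The inequality for $(r,s)=(1,\infty)$ is then linear as well, and it bounds $n_{1,\infty}$.
\end{proof}

For Lipschitz data and non-degenerate noise, the local part is bounded without any structural condition. This is standard, cf.\ \cite[Proposition 6.1]{GMMZ}.

\begin{lem}\label{lem-xx}
If $\sigma>0$ and (L) holds, then $|\pa_{xx}V|\le C$, where $C$ depends only on $\sigma$ and the data.
\end{lem}

\begin{proof}
Let $Y_s=x+W_s-W_t$ and $\rho_s=\rho_{t,s}(\mu)$. By \eqref{ito} and \eqref{master},
\[
V(t,x,\mu)=\E\Big[G(Y_T,\rho_T)-\int_t^TH\big(Y_s,\rho_s,U(s,Y_s,\rho_s)\big)ds\Big].
\]
Differentiate in $x$. The integrand becomes $\pa_xH+a_s\pa_pH$, a function of $(Y_s,\rho_s)$ bounded by $C(1+A(s))$. Given $\omega^0$, the measure $\rho_s$ is deterministic and independent of $x$, while $Y_s$ is Gaussian with covariance $\sigma^2(s-t)\mathrm{Id}$. Placing the second derivative on the Gaussian density gives
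\[
A(t)\le L+\frac C\sigma\int_t^T\frac{1+A(s)}{\sqrt{s-t}}\,ds .
\]
We iterate this inequality once and apply Gr\"onwall's lemma.
\end{proof}

\section{The global well-posedness}\label{sec-global}

\begin{thm}\label{thm-main}
Let $T>0$ and $\sigma,\beta\ge0$, and let Assumption \ref{assum} hold. Let $\cK$ be an invariant region such that $D\pa_xG(\mu)\in\cK_T(\mu)$ for all $\mu\in\cP_2$. Assume either that $\cK$ is semi-monotone, or that $\cK$ is weakly semi-monotone, $\sigma>0$ and (L) holds.

Then the master equation \eqref{master} has a unique classical solution $V$ on $[0,T]$, and
\[
D\pa_xV(t,\mu)\in\cK_t(\mu)\quad\text{for all }t,\mu .
\]
For every $t$ and $\xi\in L^2(\cF_t)$, the mean field system has a unique solution, and $P_s=\pa_xV(s,X_s,\rho_s)$. If (L) holds, $\pa_\mu G$ is bounded, and $\pa_\mu H$ is bounded for bounded $p$, then $\pa_\mu V$ is bounded.
\end{thm}

\begin{proof}
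Consider any regular solution on an interval $[t_0,T]$. By Theorem \ref{thm-max}, $\G_t(\mu)\in\cK_t(\mu)$. If $\cK$ is semi-monotone, the hypothesis of Theorem \ref{thm-lip} holds with fixed $q$ and $\lambda$. In the other case the same is true, because Lemma \ref{lem-xx} bounds the local part. Hence $|\pa_xU|,|\pa_\mu U|\le\ell$, with $\ell$ independent of $t_0$.

We may therefore apply Proposition \ref{prop-local}(i) repeatedly with the same $\delta$, starting from $t_1=T$. After finitely many steps we have a regular solution on $[0,T]$. Proposition \ref{prop-local}(ii) and (iii) give the assertions on $V$ and on the mean field system. Under the last hypotheses, $G$ and $\widehat L$ have bounded first derivatives for $|p|\le R$. So \eqref{Vdef} and the chain rule \eqref{chain} show that $\pa_\mu V$ is bounded.
\end{proof}

\begin{cor}\label{cor}
Let Assumption \ref{assum} hold. In cases (A), (B) and (C) of Proposition \ref{prop-regions}, the master equation has a unique classical solution on $[0,T]$ for all $\sigma,\beta\ge0$, and $V(t,\cdot,\cdot)$ is $q$-displacement monotone for all $t$. In case (D), it has a unique classical solution on $[0,T]$ if $\sigma>0$ and (L) holds.
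\end{cor}

\begin{proof}
Combine Proposition \ref{prop-regions} and Theorem \ref{thm-main}.
\end{proof}

By Remark \ref{rem-old}, the well-posedness of the master equation in \cite[Theorem 6.3]{GMMZ} is case (A) with $q=2$, $\sigma=1$ and (L). For data satisfying Assumption \ref{assum}, Theorem \ref{thm-main} also contains the well-posedness results of \cite{BM,BMM}. Proposition \ref{prop-conv} shows that these inclusions are strict.

\appendix
\section{Proof of Proposition \ref{prop-local}}

Put $b=-\pa_pH$ and $f=-\pa_xH$. In case (L), replace $p$ in these functions by $\chi(p)$, where $\chi$ is smooth with bounded derivatives, $|\chi(p)|\le\min(|p|,R+2)$, and $\chi(p)=p$ for $|p|\le R+1$. Then $b$ and $f$ are regular. In case (L), every solution of the truncated system has bounded $P$, since $f$ is bounded. For both the truncated and the original system, Gr\"onwall's lemma gives $1+|P_s|\le(1+L_0)e^{L_0(T-s)}$. So the two systems have the same solutions, and we work with the truncated one.

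Let $g=U(t_1,\cdot)$, which is regular. We enlarge $\ell$ so that it also bounds the first derivatives of $b$ and $f$.

\emph{Step 1. Composition estimates.} For a regular field $\Theta=(X,P)$ and a regular function $\phi(x,\mu,p)$, put $\phi[\Theta]:=\phi(X,\rho,P)$. We display only the variables that change. The chain rule reads
\begin{equation}\label{chain}
\begin{aligned}
\pa_x\phi[\Theta](x)&=\pa_{(x,p)}\phi\;\pa_x\Theta(x),\\
\pa_\mu\phi[\Theta](x,y)&=\pa_{(x,p)}\phi\;\pa_\mu\Theta(x,y)+\tilde\E\big[\pa_\mu\phi(\tilde X(y))\,\pa_x\tilde X(y)\big]\\
&\quad+\int\tilde\E\big[\pa_\mu\phi(\tilde X(z))\,\pa_\mu\tilde X(z,y)\big]\mu(dz).
\end{aligned}
\end{equation}
It is obtained by differentiating along $\mu=\cL_{\xi+\e\eta}$, using dominated convergence. We can differentiate once more, since the $\mu$-derivative of $\int w(z,\mu)\mu(dz)$ at $y$ is $\pa_zw(y,\mu)+\int\pa_\mu w(z,\mu,y)\mu(dz)$.

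Each second derivative of $\phi[\Theta]$ is thus a sum of a fixed number of averages, taken over copies of $\omega^1$ and over points with law $\mu$. Each averaged term is either a first derivative of $\phi$ times a second derivative of $\Theta$, or a second derivative of $\phi$ times two first derivatives of $\Theta$. In particular $\phi[\Theta]$ is a regular field.

Let $N_1,N_2$ be the suprema of the derivatives of orders one and two of a field, and let $N_3$ be the Lipschitz constant of those of order two. The description above, together with $|\int w\,d(\mu-\mu')|\le\mathrm{Lip}(w)W_1(\mu,\mu')$, gives
\begin{equation}\label{tame}
N_j(\phi[\Theta])\le c\,\ell\,N_j(\Theta)+Q_j\big(N_1(\Theta),\dots,N_{j-1}(\Theta)\big),\qquad j=1,2,3,
\end{equation}
for $\phi\in\{b,f,g\}$. Here $c$ depends only on $d$ and $T$, $Q_1=0$, and $Q_2,Q_3$ are polynomials depending on $\phi$.

For $j=0,1,2$, let $e_j$ be the supremum of the derivatives of order $j$ divided by the weight $1+|x|+|y|+|y'|+M_2(\mu)+\|\omega\|_\infty$. The variables $y,y'$ are included only when they occur in the derivative. The averages above and $\E_s$ increase these weighted norms by a factor depending only on $d$ and $T$. Since $\phi$ and its derivatives are Lipschitz, subtracting term by term gives
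\begin{equation}\label{diff}
e_j\big(\phi[\Theta]-\phi[\bar\Theta]\big)\le c\,\ell\,e_j(\Theta-\bar\Theta)+C\sum_{i<j}e_i(\Theta-\bar\Theta),\qquad j=0,1,2,
\end{equation}
where $C$ depends on $\phi$ and on $N_1,N_2$ of the two fields. In \eqref{tame} and \eqref{diff}, the coefficient of the top order term involves $\phi$ only through $\ell$.

\emph{Step 2. The iteration.} For $(t_1-\delta)^+\le t\le s\le t_1$, start from $\Theta^0_{t,s}=(x+W_s-W_t,0)$ and set
\[
X^{n+1}_{t,s}=x+W_s-W_t+\int_t^sb[\Theta^n_{t,r}]\,dr,\qquad
P^{n+1}_{t,s}=\E_s\Big[g[X^{n+1}_{t,t_1}]+\int_s^{t_1}f[\Theta^n_{t,r}]\,dr\Big].
\]
These are regular fields. Every occurrence of $\Theta^n$ is under a time integral. So we can choose $\delta=\delta(d,T,\ell)$ such that \eqref{tame} gives
\[
N_j(\Theta^{n+1})\le\tfrac12N_j(\Theta^n)+Q_j'\big(N_1(\Theta^n),\dots,N_{j-1}(\Theta^n)\big),
\]
with $Q_1'$ constant and $Q_2',Q_3'$ polynomials. Hence $N_1$, $N_2$ and $N_3$ are in turn bounded uniformly in $n$. For the same choice of $\delta$, \eqref{diff} shows that $e_j^n:=e_j(\Theta^{n+1}-\Theta^n)$ satisfies
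\[
e_j^{n+1}\le\tfrac12e_j^n+C\sum_{i<j}e_i^n .
\]
Thus $\sum_ne_j^n<\infty$ for $j=0,1,2$. The fields and their derivatives converge locally uniformly, with uniform bounds. The limit $\Theta$ is a regular field which solves the system with terminal function $g$ at time $t_1$.

\emph{Step 3. The flow property.} Consider two square integrable solutions of this mean field system on $[s,t_1]$ with the same initial state. The Lipschitz bounds show that $\sup_r(\|X_r-X'_r\|_2+\|P_r-P'_r\|_2)$ is at most half of itself, after decreasing $\delta=\delta(d,T,\ell)$. So the solutions coincide. The same holds when the flow $\rho$ is prescribed.

Let $\xi,\xi'\in L^2(\cF_s)$ and $\nu=\cL_{\xi|B^0}$. By the independence of increments, $\Theta_{s,\cdot}(\xi,\nu)$ solves the mean field system, and $\Theta_{s,\cdot}(\xi',\nu)$ solves the system with prescribed flow $\rho_{s,\cdot}(\nu)$. Take $\xi=X_{t,s}(\xi_0,\mu)$, where $\xi_0\in L^2(\cF_0)$ has law $\mu$, and $\xi'=X_{t,s}(x,\mu)$. Uniqueness gives \eqref{flow} almost surely, and continuity gives it for every $\omega$.

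For $t\le t_1\le s$, we define $\Theta_{t,s}:=\Theta_{t_1,s}(X_{t,t_1},\rho_{t,t_1})$. By Step 1 and the independence of increments, this extends the regular solution. This proves (i).

\emph{Step 4. Existence in (ii).} The functions $G$ and $\widehat L$ are of class $\cC^2_{\rm lin}$, for bounded $p$ in case (L). By the computation in Step 1, the function \eqref{Vdef} is of class $\cC^2_{\rm lin}$ in $(x,\mu)$, uniformly in $t$, with jointly continuous derivatives.

Let $(\eta,\zeta)$ be the derivative of $(X_{t,\cdot},P_{t,\cdot})$ with respect to $x$ in a direction $v$. Then $\dot\eta=-\pa_{px}H\,\eta-\pa_{pp}H\,\zeta$, and $P-\int\pa_xH\,ds$ is a martingale. Also $\pa_x\widehat L=\pa_{xp}H\,p-\pa_xH$ and $\pa_p\widehat L=\pa_{pp}H\,p$. So the drift of $P\cdot\eta$ is $-\pa_x\widehat L\cdot\eta-\pa_p\widehat L\cdot\zeta$, and
\[
\pa_xV\cdot v=\E\Big[P_{t,T}\cdot\eta_T+\int_t^T(\pa_x\widehat L\cdot\eta+\pa_p\widehat L\cdot\zeta)\,ds\Big]=U(t,x,\mu)\cdot v .
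\]

By \eqref{flow},
\[
V(t,x,\mu)=\E\Big[V(t+h,X_{t,t+h},\rho_{t,t+h})+\int_t^{t+h}\widehat L\,ds\Big].
\]
Apply \eqref{ito} to the time independent function $V(t+h,\cdot,\cdot)$, divide by $h$, and let $h\downarrow0$. Dominated convergence shows that the right derivative of $V$ in $t$ exists and equals $-\cA V+H+\int\pa_\mu V\cdot\pa_pH\,d\mu$. This expression and $V$ are continuous, so $V$ is $C^1$ in $t$ and is a classical solution. The mean field system is solved by $\Theta_{t,\cdot}(\xi,\cL_{\xi|B^0})$.

\emph{Step 5. Proof of (iii) and uniqueness.} Let $\bar V$ be a classical solution and $\bar U=\pa_x\bar V$. The drift $-\pa_pH(x,\mu,\bar U)$ is Lipschitz in $(x,\mu)$, so the corresponding McKean--Vlasov equation has a unique solution. Let $\rho$ be its flow of conditional laws. Let $X$ solve the equation with this drift and this flow, from any square integrable initial state, and put $P_s=\bar U(s,X_s,\rho_s)$.

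For $z\in\R^d$ let $P^z_s=\bar U(s,X_s+z,\rho_s)$. By \eqref{ito} and \eqref{master},
\begin{equation}\label{mart}
\bar V(s,X_s+z,\rho_s)-\int_t^s\Big[H(X_r+z,\rho_r,P_r^z)-P_r^z\cdot\pa_pH(X_r,\rho_r,P_r)\Big]dr
\end{equation}
is a martingale. We differentiate at $z=0$. The difference quotients are dominated by $C\sup_s(1+|X_s|+M_2(\rho_s))$, and the terms containing $\pa_{xx}\bar V$ cancel. We find that $P_s-\int_t^s\pa_xH(X_r,\rho_r,P_r)\,dr$ is a martingale. So $(X,P)$ solves \eqref{fbsde}, which proves (iii).

Suppose now that a regular solution exists on $[t_0,T]$. We apply the uniqueness in Step 3 on successive short intervals, going backward from $T$. It shows that $P_s=U(s,X_s,\rho_s)$ for every solution of the mean field system, and for every solution of \eqref{fbsde} driven by the flow of such a solution. The forward equation then determines $X$, so the mean field system has only one solution. Taking $X_t=x$ and $\rho_t=\mu$ above gives $\bar U=U$. Finally, \eqref{mart} with $z=0$ shows that $\bar V$ is given by \eqref{Vdef}. \qed

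\end{document}
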